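\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{assump}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\wn}[1]{[\![#1]\!]}

\title{A Distributed Inertial Modified Newton--Raphson Algorithm\\ with Optimal Round Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an inertial, discrete-time version of the distributed HISO algorithm of Moradian and Kia. The agents invert their own Hessians and exchange only vectors with their neighbors. For strongly convex costs with bounded Hessians, the algorithm reaches accuracy $\varepsilon$ in $O(\sqrt{\chi\theta}\,\ln(e\kappa/\theta)\ln(1/\varepsilon))$ rounds. Here $\theta$ bounds the ratio of the arithmetic to the harmonic mean of the local Hessians, $\kappa\ge\theta$ is the local condition number, and $\chi$ is the condition number of the graph. We prove a matching lower bound for linear-span algorithms. An example shows that the guarantee can be polynomially better than those based on condition numbers or Hessian similarity, even if they are granted the best fixed preconditioner. A variant that uses a spanning tree needs neither tuning nor bounded Hessians.
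\end{abstract}

\section{Introduction}

Let $N$ agents communicate over a connected undirected graph $\mathcal G$. Agent $i$ holds a private cost $f^i:\R^d\to\R$, twice continuously differentiable and strongly convex, with gradient $g^i$ and Hessian $H^i$. Through messages between neighbors, every agent must find the minimizer $x^\star$ of
\begin{equation}\label{eq:prob}
f(x)=\sum\nolimits_{i=1}^N f^i(x).
\end{equation}
Newton--Raphson (NR) consensus \cite{VZ} solves this problem by exchanging $d\times d$ matrices. Moradian and Kia \cite{MK} avoid that cost with their Hessian inverse sum optimization (HISO) flow, which averages the inverses of the local Hessians. Their main theorem states that, when $\underline mI\preceq H^i\preceq\bar mI$, a distributed continuous-time form of HISO converges to $x^\star$. The theorem gives no rate, and they leave open a discrete-time implementation with guarantees.

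The related zero-gradient-sum flows \cite{LT} now have versions that converge in a prescribed time \cite{ZW}. As pointed out in \cite{MK}, however, speed in continuous time can be bought with gain, so we count communication rounds. In discrete time, the average of the inverse Hessians appears in GIANT \cite{GIANT} and its network versions \cite{NG,DSD1,DSD2}, which converge linearly for small enough steps. The best round bounds that we know for \eqref{eq:prob} are of three kinds. Omitting the factor $\ln(1/\varepsilon)$, they are:
\begin{itemize}
\item $O(\sqrt{\chi\,\bar m/\underline m})$, which is optimal in these parameters \cite{SB,KSR};
\item $\tilde O(\sqrt{\chi\kappa_g})$, where $\kappa_g$ is the condition number of $f$ \cite{YL};
\item $\tilde O(\sqrt{\chi(1+\delta/\mu)})$, where $\delta$ measures the deviation of the local Hessians from their mean and $f/N$ is $\mu$-strongly convex \cite{TS,TJ}.
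\end{itemize}
All three measure the costs in one fixed metric. Unlike NR and HISO, they deteriorate under a bad choice of coordinates. With a central server, local costs can serve as preconditioners \cite{DANE,DiSCO,SPAG}. The accelerated rate of \cite{DiSCO} requires self-concordance, and that of \cite{SPAG} is asymptotic for non-quadratic costs.

We show that the round complexity is governed by the quantity that separates HISO from NR, namely the ratio $\theta$ of the arithmetic to the harmonic mean of the Hessians. This ratio involves no metric. Under the Hessian bounds of \cite{MK}, our algorithm converges globally in
\[
O\big(\sqrt{\chi\theta}\,\ln(e\kappa/\theta)\,\ln(1/\varepsilon)\big)
\]
rounds (Theorem~\ref{thm:main}), where one can always take $\theta\le\kappa\le\bar m/\underline m$. Up to a constant, this is never worse than the first bound above. It is incomparable with the other two, but Section~\ref{sec:ex} gives costs for which it improves polynomially on all three in \emph{every} coordinate system. The rate is optimal, including the logarithm (Theorem~\ref{thm:lower}). Theorem~\ref{thm:free} removes the tuning and the upper bound on the Hessians.

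Several ingredients come from earlier work. For quadratic costs and exact averaging, the rate $\sqrt\theta$ follows from conjugate gradients preconditioned by a sum of local inverses, as in domain decomposition \cite{Ma}. O'Donoghue and Maddison \cite{OM} used the duality gap as the energy of an affine-invariant flow for two-term composite problems. Accelerated primal--dual averaging for such problems appears in \cite{LZ,BL}. Our local subproblems are those of \cite{LT,DANE}, and we combine higher-order dynamic average consensus \cite{ZM} with Chebyshev mixing \cite{SB}. To our knowledge, the global rate in $\theta$ for non-quadratic costs and its optimal realization over graphs are new.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm. Bold letters denote stacked vectors $\bm v=(v^1,\dots,v^N)\in\R^{Nd}$, on which $N\times N$ matrices act blockwise. Let $J=\frac1N\bm 1\bm 1^\top$ and $\Pi=I-J$. Put
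\[
F(\bm v)=\sum\nolimits_i f^i(v^i),\qquad D(\bm a,\bm b)=F(\bm a)-F(\bm b)-\langle\nabla F(\bm b),\bm a-\bm b\rangle .
\]
The convex conjugate $F^*$ is also separable, and $\bm u=\nabla F^*(\bm y)$ means that $g^i(u^i)=y^i$ for every $i$. Define $\Gamma(\bm x,\bm y)=F(\bm x)+F^*(\bm y)$. If $\bm x=(x,\dots,x)$ and $J\bm y=0$, then $\langle\bm x,\bm y\rangle=0$, and $\Gamma$ is the duality gap of \eqref{eq:prob}:
\begin{equation}\label{eq:gap}
\Gamma(\bm x,\bm y)=D(\bm x,\bm u)=D(\bm x,\bm x^\star)+D(\bm x^\star,\bm u),\qquad D(\bm x,\bm x^\star)=f(x)-f(x^\star).
\end{equation}
Here $\bm u=\nabla F^*(\bm y)$ and $\bm x^\star=(x^\star,\dots,x^\star)$.

In one \emph{round}, each agent sends one vector of $\R^d$ to its neighbors. The Laplacian $L$ of $\mathcal G$ may have positive edge weights. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and $\chi=\lambda_N/\lambda_2$. We call $W\in\R^{N\times N}$ \emph{$\rho$-mixing} if $WJ=JW=J$ and $W-J$ has spectral norm at most $\rho$. With $T_\ell$ the Chebyshev polynomial of degree $\ell$, the matrix
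\begin{equation}\label{eq:cheb}
W=T_\ell\Big(\frac{(\lambda_N+\lambda_2)I-2L}{\lambda_N-\lambda_2}\Big)\Big/\,T_\ell\Big(\frac{\chi+1}{\chi-1}\Big)
\end{equation}
can be applied in $\ell$ rounds. It is $2e^{-2\ell/\sqrt\chi}$-mixing, because $|T_\ell|\le1$ on $[-1,1]$ and the denominator is at least $\frac12\big(\frac{\sqrt\chi+1}{\sqrt\chi-1}\big)^\ell$. If $\chi=1$, we take $W=I-L/\lambda_N=J$.

The arithmetic mean of the Hessians and the inverse of their harmonic mean are
\[
\A(\bm a)=\frac1N\sum\nolimits_i H^i(a^i),\qquad \M(\bm a)=\frac1N\sum\nolimits_i H^i(a^i)^{-1}.
\]

\begin{assump}\label{as}
There are a matrix $P\succ0$ and numbers $\theta\le\kappa$ such that, for all $i$, $x$, $\bm a$ and $\bm b$,
\[
P\preceq H^i(x)\preceq\kappa P,\qquad \A(\bm a)\preceq\theta\,\M(\bm b)^{-1}.
\]
\end{assump}

The first condition implies the second with $\theta=\kappa$. Hence the costs of \cite{MK} satisfy the assumption with $P=\underline mI$ and $\theta=\kappa=\bar m/\underline m$, although much smaller values may be admissible. The admissible pairs $(\theta,\kappa)$ do not depend on the coordinates. The matrix $P$ is unknown to the agents and enters only the analysis, where we use the norms
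\[
\|\bm v\|^2=\sum_i v^{i\top}Pv^i,\qquad \|\bm v\|_*^2=\sum_i v^{i\top}P^{-1}v^i,\qquad \|\bm v\|_+^2=\sup_{\bm a}\sum_i v^{i\top}H^i(a^i)v^i .
\]
Note that $\|\bm v\|_+\le\sqrt\kappa\,\|\bm v\|$. If $W$ is $\rho$-mixing, then $W-J$ has operator norm at most $\rho$ for both $\|\cdot\|$ and $\|\cdot\|_*$, since it commutes with the blockwise action of $P^{\pm1/2}$.

\section{Problem Definition}

Let $\bar g=\frac1N\sum_j g^j$, and evaluate $\A$ and $\M$ at $(x,\dots,x)$. The NR flow is $\dot x=-\A^{-1}\bar g(x)$. Up to a factor $N$ in the time scale, the HISO flow of \cite{MK} is $\dot x=-\M\,\bar g(x)$. We seek a flow that, like HISO, needs only averages of vectors, and that tolerates long discretization steps. Our candidate is
\begin{equation}\label{eq:flow}
\dot x=\frac1N\sum\nolimits_j u^j-x,\qquad \dot u^i=H^i(u^i)^{-1}\big(g^i(x)-g^i(u^i)-\bar g(x)\big).
\end{equation}
For quadratic costs, eliminating the $u^i$ gives $\ddot x+2\dot x=-\M\,\bar g(x)$. We therefore call \eqref{eq:flow} \emph{inertial HISO}. The following lemma explains how $\theta$ enters its analysis.

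\begin{lem}[Bounds on the Bregman divergence]\label{lem:breg}
Under Assumption~\ref{as}, we have $\theta\ge1$, and for all $\bm a,\bm b,\bm e$,
\begin{subequations}
\begin{gather}
\|\bm a-\bm b\|^2\le 2D(\bm a,\bm b)\le\|\bm a-\bm b\|_+^2,\label{eq:b1}\\
\|J(\bm a-\bm b)\|_+^2\le2\theta D(\bm a,\bm b),\label{eq:b2}\\
|\langle\nabla F(\bm a)-\nabla F(\bm b),\bm e\rangle|\le\sqrt{2D(\bm a,\bm b)}\,\|\bm e\|_+,\label{eq:b3}\\
\|\nabla F(\bm a)-\nabla F(\bm b)\|_*^2\le2\kappa D(\bm a,\bm b).\label{eq:b4}
\end{gather}
\end{subequations}
\end{lem}

\begin{proof}
Let $\bm v=\bm a-\bm b$, and let $\bar v$ be the mean of its blocks. By Taylor's theorem, $2D(\bm a,\bm b)=\sum_iv^{i\top}H^i(c^i)v^i$ for some $\bm c$. This gives \eqref{eq:b1}. For every $w\in\R^d$,
\[
v^{i\top}H^i(c^i)v^i\ge2w^\top v^i-w^\top H^i(c^i)^{-1}w .
\]
Summing over $i$ with $w=\M(\bm c)^{-1}\bar v$, we get
\[
2D(\bm a,\bm b)\ge N\bar v^\top\M(\bm c)^{-1}\bar v\ge\frac N\theta\,\bar v^\top\A(\bm c')\bar v\qquad\text{for every }\bm c'.
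\]
Taking the supremum over $\bm c'$ proves \eqref{eq:b2}. If $\bm v=J\bm v\ne0$, then \eqref{eq:b1} and \eqref{eq:b2} force $\theta\ge1$. Next, for every real $s$,
\[
0\le D(\bm a+s\bm e,\bm b)\le D(\bm a,\bm b)+s\langle\nabla F(\bm a)-\nabla F(\bm b),\bm e\rangle+\tfrac{s^2}2\|\bm e\|_+^2 .
\]
Minimizing over $s$ gives \eqref{eq:b3}. Finally, \eqref{eq:b4} follows from $\|\bm e\|_+\le\sqrt\kappa\|\bm e\|$.
\end{proof}

The flow itself shares with NR a rate that is independent of the costs. This does not require Assumption~\ref{as}.

\begin{thm}[Convergence of inertial HISO]\label{thm:flow}
If $\sum_ig^i(u^i(0))=0$, then the solution of \eqref{eq:flow} exists for all $t\ge0$. With $\bm x=(x,\dots,x)$ and $\bm y=\nabla F(\bm u)$, it satisfies
\[
f(x(t))-f(x^\star)\le\Gamma(\bm x(t),\bm y(t))\le e^{-t}\,\Gamma(\bm x(0),\bm y(0)).
\]
\end{thm}

\begin{proof}
Put $\bm g=\nabla F(\bm x)$. The flow reads $\dot{\bm x}=J\bm u-\bm x$ and $\dot{\bm y}=\Pi\bm g-\bm y$. This system is locally Lipschitz in $(\bm x,\bm y)$ and preserves $J\bm y=0$. Using $J+\Pi=I$ and $\langle\bm x,\bm y\rangle=0$, we obtain
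\[
\dot\Gamma=\langle\bm g,J\bm u-\bm x\rangle+\langle\bm u,\Pi\bm g-\bm y\rangle=-\langle\bm g-\bm y,\bm x-\bm u\rangle=-D(\bm x,\bm u)-D(\bm u,\bm x)\le-\Gamma .
\]
By \eqref{eq:gap} and strong convexity, $\bm x$ and $\bm u$ stay bounded, so the solution is global.
\end{proof}

The quadratic case suggests what to expect in discrete time. The eigenvalues $\lambda$ of $\M\A$ lie in $[1,\theta]$. HISO has poles $-\lambda$, so its Euler step must be of order $1/\theta$ in the worst case. The inertial equation has poles $-1\pm\mathrm i\sqrt{\lambda-1}$, whose modulus is at most $\sqrt\theta$. Our task is to justify steps of order $1/\sqrt\theta$ for non-quadratic costs, from every initial point, and with inexact averages.

\section{Distributed Inertial HISO Algorithm}

Fix a step $\tau>0$ and put $\beta=1-\tau$. Choose any $\bm p_0$ and any $\bm y_0$ with $\sum_iy_0^i=0$, for instance $\bm y_0=0$. Set $\bm p_{-1}=\bm u_0=\bm p_0$ and $\bm y_{-1}=\bm q_0=\bm y_0$. For $k\ge1$, the agents compute
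\begin{subequations}\label{eq:alg}
\begin{align}
\bm x_k&=\bm p_{k-1}+\beta(\bm p_{k-1}-\bm p_{k-2}),\qquad \bm z_k=\bm y_{k-1}+\beta(\bm y_{k-1}-\bm y_{k-2}),\label{eq:a1}\\
\bm q_k&=\beta\bm q_{k-1}+\tau\nabla F(\bm x_k),\label{eq:a2}\\
\bm y_k&=\bm q_k-W(\bm q_k-\bm z_k),\label{eq:a3}\\
\bm u_k&=\nabla F^*(\bm y_k),\label{eq:a4}\\
\bm p_k&=W\big(\bm x_k+\tau(\bm u_k-\bm u_{k-1})\big).\label{eq:a5}
\end{align}
\end{subequations}
Agent $i$ outputs $p^i_k$. Only the two products with $W$ use communication. The matrix $W$ is $\rho$-mixing and may change from one use to the next. We require
\begin{equation}\label{eq:tune}
\rho\le\tfrac18,\qquad \tau\big(\sqrt\theta+5\rho\sqrt\kappa\big)\le\tfrac18 .
\end{equation}
In particular, $\beta\ge7/8$.

When $W=J$, algorithm \eqref{eq:alg} is an Euler scheme for \eqref{eq:flow} with the gradient taken at an extrapolated point. For other $W$, steps \eqref{eq:a3} and \eqref{eq:a5} are second-order consensus filters. Their errors are driven only by the \emph{increments} of $\nabla F(\bm x_k)$ and $\bm u_k$. The discretization dissipates energy in proportion to the squares of the same increments, and we show that this dissipation absorbs the errors.

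For the analysis, let $\bm g_0=\bm y_0$ and $\bm g_k=\nabla F(\bm x_k)$ for $k\ge1$. Write $\Delta\bm g_k=\bm g_k-\bm g_{k-1}$ and $\Delta\bm u_k=\bm u_k-\bm u_{k-1}$, and define
\[
\bar{\bm x}_k=J\bm p_k,\quad \bar{\bm y}_k=\Pi\bm q_k,\quad \tilde{\bm p}_k=\Pi\bm p_k,\quad \Gamma_k=\Gamma(\bar{\bm x}_k,\bar{\bm y}_k),\quad V_k=\Gamma_k+\kappa\|\tilde{\bm p}_k\|^2 .
\]
Step \eqref{eq:a3} gives $J\bm y_k=J\bm z_k$, so both vanish by induction. By \eqref{eq:a1} and \eqref{eq:a5}, the vector $\bar{\bm x}_k-\beta\bar{\bm x}_{k-1}-\tau J\bm u_k$ does not depend on $k$, and it is zero at $k=0$. Together with \eqref{eq:a2}, this yields
\begin{equation}\label{eq:avg}
\bar{\bm x}_k=\beta\bar{\bm x}_{k-1}+\tau J\bm u_k,\qquad \bar{\bm y}_k=\beta\bar{\bm y}_{k-1}+\tau\Pi\bm g_k .
\end{equation}
For $k\ge1$, the errors are
\begin{equation}\label{eq:err}
\bm e_k=\bm x_k-\bar{\bm x}_k=\Pi\bm x_k-\tau J\Delta\bm u_k,\qquad \bm r_k=\bm y_k-\bar{\bm y}_k,\qquad E_k=\|\bm e_k\|_+^2+\|\bm r_k\|_*^2 .
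\end{equation}
The dissipation is measured by numbers $a_k,b_k\ge0$. With $\bm u^\circ=\nabla F^*(\bm y_0)$, they are given by
\begin{align*}
a_1^2&=2D(\bar{\bm x}_0,\bm x_1),& b_1^2&=2D(\bm u_1,\bm u^\circ),\\
a_k^2&=2D(\bm x_{k-1},\bm x_k),& b_k^2&=2D(\bm u_k,\bm u_{k-1})\qquad(k\ge2).
\end{align*}
Fix $K\ge1$. For a sequence $(\bm s_k)$, put $\wn{\bm s}^2=\sum_{k=1}^K\beta^{-k}\|\bm s_k\|^2$, and define $\wn{\cdot}_*$ and $\wn{\cdot}_+$ likewise. Also put $a^2=\sum_{k=1}^K\beta^{-k}a_k^2$ and $b^2=\sum_{k=1}^K\beta^{-k}b_k^2$.

\begin{lem}[Energy balance]\label{lem:energy}
Under Assumption~\ref{as} and \eqref{eq:tune},
\[
\beta^{-K}\Gamma_K\le\Gamma_0+\wn{\bm e}_+^2+\wn{\bm r}_*^2-\tfrac\beta4(a^2+b^2).
\]
\end{lem}

\begin{proof}
For $k\ge1$, the tangent plane of $\Gamma$ at $(\bm x_k,\bm y_k)$ is
\[
\Lambda_k(\bm x,\bm y)=\langle\bm g_k,\bm x\rangle-F^*(\bm g_k)+\langle\bm u_k,\bm y\rangle-F(\bm u_k).
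\]
Let $\Phi_k=\Lambda_k(\bar{\bm x}_k,\bar{\bm y}_k)$. Since $J+\Pi=I$, the Fenchel--Young inequality gives
\[
\Lambda_k(J\bm u_k,\Pi\bm g_k)=\langle\bm g_k,\bm u_k\rangle-F^*(\bm g_k)-F(\bm u_k)\le0 .
\]
As $\Lambda_k$ is affine and $\beta+\tau=1$, it follows from \eqref{eq:avg} that $\Phi_k\le\beta\Lambda_k(\bar{\bm x}_{k-1},\bar{\bm y}_{k-1})$.

Let $k\ge2$. The affine function $\Lambda_k-\Lambda_{k-1}$ has gradient $(\Delta\bm g_k,\Delta\bm u_k)$, and its value at $(\bm x_{k-1},\bm y_{k-1})$ is $-\frac12(a_k^2+b_k^2)$. By \eqref{eq:b1} and \eqref{eq:b3},
\begin{align*}
\Lambda_k(\bar{\bm x}_{k-1},\bar{\bm y}_{k-1})-\Phi_{k-1}
&=-\tfrac12(a_k^2+b_k^2)-\langle\Delta\bm g_k,\bm e_{k-1}\rangle-\langle\Delta\bm u_k,\bm r_{k-1}\rangle\\
&\le-\tfrac12(a_k^2+b_k^2)+a_k\|\bm e_{k-1}\|_++b_k\|\bm r_{k-1}\|_*\\
&\le E_{k-1}-\tfrac14(a_k^2+b_k^2).
\end{align*}
For $k=1$, we have $\Lambda_1(\bar{\bm x}_0,\bar{\bm y}_0)=\Gamma_0-\frac12(a_1^2+b_1^2)$. Thus, with $\Phi_0=\Gamma_0$ and $E_0=0$,
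\[
\beta^{-k}\Phi_k\le\beta^{-(k-1)}\big(\Phi_{k-1}+E_{k-1}-\tfrac14(a_k^2+b_k^2)\big),\qquad k\ge1 .
\]
Sum these inequalities over $k\le K$. It remains to note that $\Gamma_K\le\Phi_K+\frac12E_K$. This follows from \eqref{eq:b1} and from $\nabla^2(f^i)^*\preceq P^{-1}$.
\end{proof}

\begin{lem}[Consensus errors in algorithm \eqref{eq:alg}]\label{lem:cons}
Under Assumption~\ref{as} and \eqref{eq:tune},
\[
\wn{\bm e}_+^2+\wn{\bm r}_*^2+\kappa\wn{\tilde{\bm p}}^2\le\tfrac15(a^2+b^2)+11V_0 .
\]
\end{lem}

\begin{proof}
\emph{Step 1: the filter.} Consider a recursion
\begin{equation}\label{eq:filter}
\bm s_k=(W-J)(\hat{\bm s}_k+\bm w_k),\qquad \hat{\bm s}_k=(1+\beta)\bm s_{k-1}-\beta\bm s_{k-2},\qquad \bm s_{-1}=\bm s_0 .
\end{equation}
Then $\wn{\bm s}\le\rho\wn{\hat{\bm s}}+\rho\wn{\bm w}$. The initial value contributes $\bm s_0$ to $\hat{\bm s}_1$ and $-\beta\bm s_0$ to $\hat{\bm s}_2$. The triangle inequality and $\beta\ge7/8$ therefore give
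\[
\wn{\hat{\bm s}}\le(\beta^{1/2}+\beta^{-1/2}+1)\wn{\bm s}+(1+\beta^{-1})^{1/2}\|\bm s_0\|\le3.01\,\wn{\bm s}+1.5\,\|\bm s_0\| .
\]
Since $\rho\le1/8$, these two inequalities imply
\begin{equation}\label{eq:gain}
\wn{\hat{\bm s}}\le5\rho\wn{\bm w}+\tfrac52\|\bm s_0\|,\qquad \wn{\bm s}\le2\rho\wn{\bm w}+\|\bm s_0\| .
\end{equation}
The same argument applies to the starred norms.

By \eqref{eq:a5}, the sequence $\tilde{\bm p}_k$ obeys \eqref{eq:filter} with $\bm w_k=\tau\Delta\bm u_k$ and $\hat{\bm s}_k=\Pi\bm x_k$. By \eqref{eq:a3} and $J\bm z_k=0$, we have $\bm r_k=(W-J)(\bm z_k-\Pi\bm q_k)$. Setting $\bm q_{-1}=\bm q_0$, we can write \eqref{eq:a2} as
\[
\bm q_k=(1+\beta)\bm q_{k-1}-\beta\bm q_{k-2}+\tau\Delta\bm g_k,\qquad k\ge1 .
\]
Hence $\bm r_k$ obeys \eqref{eq:filter} with $\bm w_k=-\tau\Delta\bm g_k$ and $\bm r_{-1}=\bm r_0=0$.

\emph{Step 2: the inputs.} For $k\ge2$, Lemma~\ref{lem:breg} gives
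\[
\|\Delta\bm u_k\|\le b_k,\qquad \|J\Delta\bm u_k\|_+\le\sqrt\theta\,b_k,\qquad \|\Delta\bm g_k\|_*\le\sqrt\kappa\,a_k .
\]
For $k=1$, write
\begin{align*}
\Delta\bm u_1&=(\bm u_1-\bm u^\circ)+(\bm u^\circ-\bar{\bm x}_0)-\tilde{\bm p}_0,\\
\Delta\bm g_1&=\big(\nabla F(\bm x_1)-\nabla F(\bar{\bm x}_0)\big)+\big(\nabla F(\bar{\bm x}_0)-\nabla F(\bm u^\circ)\big).
\end{align*}
By \eqref{eq:gap}, $D(\bar{\bm x}_0,\bm u^\circ)=\Gamma_0$. So the three bounds also hold for $k=1$ once $a_1$ and $b_1$ are increased by $\sqrt{2\Gamma_0}+\|\tilde{\bm p}_0\|\le\sqrt3\,\nu$, where $\nu=\sqrt{V_0}$. As $\sqrt{3/\beta}\le2$, we conclude that
\[
\wn{\Delta\bm u}\le b+2\nu,\qquad \wn{J\Delta\bm u}_+\le\sqrt\theta\,(b+2\nu),\qquad \wn{\Delta\bm g}_*\le\sqrt\kappa\,(a+2\nu).
\]

\emph{Step 3: combination.} Using \eqref{eq:err}, \eqref{eq:gain}, \eqref{eq:tune} and $\sqrt\kappa\|\tilde{\bm p}_0\|\le\nu$, we find
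\begin{align*}
\wn{\bm e}_+&\le\tau(5\rho\sqrt\kappa+\sqrt\theta)(b+2\nu)+\tfrac52\nu\le\tfrac18b+\tfrac{11}4\nu,\\
\sqrt\kappa\,\wn{\tilde{\bm p}}&\le2\rho\tau\sqrt\kappa\,(b+2\nu)+\nu\le\tfrac25\big(\tfrac18b+\tfrac{11}4\nu\big),\\
\wn{\bm r}_*&\le2\rho\tau\sqrt\kappa\,(a+2\nu)\le\tfrac1{20}(a+2\nu).
\end{align*}
By $(s+t)^2\le8s^2+\frac87t^2$, the three squares sum to at most $0.02\,a^2+0.145\,b^2+10.1\,\nu^2$.
\end{proof}

\begin{rem}[Local computation]
Agent $i$ can perform \eqref{eq:a4} by integrating
\[
\dot u^i=H^i(u^i)^{-1}\big(y_k^i-g^i(u^i_{k-1})\big)
\]
for one unit of time from $u^i_{k-1}$, since $g^i(u^i)$ then moves linearly to $y^i_k$. Thus \eqref{eq:alg} uses the same kind of local Hessian-inverse dynamics as \cite{MK}, with sampled communication and no discontinuous feedback. As in \cite{MK,SB}, we treat the local computation as exact. The algorithm is unaffected by invertible affine changes of the variable $x$.
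\end{rem}

The two lemmas combine into our main result.

\begin{thm}[Convergence of algorithm \eqref{eq:alg}]\label{thm:main}
Let Assumption~\ref{as} and \eqref{eq:tune} hold. For every $\bm p_0$, every $\bm y_0$ with $\sum_iy^i_0=0$, and every $k\ge0$,
\begin{equation}\label{eq:rate}
\max\Big\{\frac1N\sum\nolimits_i\big(f(p^i_k)-f(x^\star)\big),\ \tfrac12\|\bm p_k-\bm x^\star\|^2\Big\}\le V_k\le12\,(1-\tau)^kV_0 .
\end{equation}
In particular, take $\tau=1/(13\sqrt\theta)$ and the matrix \eqref{eq:cheb} with $\ell=\lceil\frac12\sqrt\chi\ln(16\sqrt{\kappa/\theta})\rceil$. Then, for $0<\varepsilon\le1/2$, we have $V_k\le\varepsilon V_0$ after
\[
2\ell\,\big\lceil13\sqrt\theta\,\ln(12/\varepsilon)\big\rceil=O\Big(\sqrt{\chi\theta}\,\ln\frac{e\kappa}\theta\,\ln\frac1\varepsilon\Big)
\]
rounds.
\end{thm}

\begin{proof}
We have $\beta^{-K}\|\tilde{\bm p}_K\|^2\le\wn{\tilde{\bm p}}^2$ and $\beta/4\ge1/5$. Lemmas~\ref{lem:energy} and~\ref{lem:cons} thus give $\beta^{-K}V_K\le\Gamma_0+11V_0\le12V_0$ for every $K\ge1$.

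Let $\bar x_k$ be the mean of the $p^i_k$. Expand $f$ about $\bar x_k$ and use $\nabla^2f\preceq N\kappa P$. The linear terms cancel in the sum, so $\frac1N\sum_if(p^i_k)\le f(\bar x_k)+\frac\kappa2\|\tilde{\bm p}_k\|^2$. Also, by \eqref{eq:gap} and \eqref{eq:b1},
\[
f(\bar x_k)-f(x^\star)\le\Gamma_k,\qquad \|\bm p_k-\bm x^\star\|^2=\|\bar{\bm x}_k-\bm x^\star\|^2+\|\tilde{\bm p}_k\|^2\le2\Gamma_k+\|\tilde{\bm p}_k\|^2 .
\]
This proves \eqref{eq:rate}. With the stated $\ell$, the matrix \eqref{eq:cheb} is $\rho$-mixing for $\rho=\frac18\sqrt{\theta/\kappa}$, so \eqref{eq:tune} holds. Each iteration takes $2\ell$ rounds.
\end{proof}

Since $\sqrt\theta\ln(e\kappa/\theta)\le2\sqrt\kappa$, the count is always $O(\sqrt{\chi\kappa}\ln(1/\varepsilon))$. The theorem also covers time-varying and directed links. Suppose that round $t$ applies a doubly stochastic, $(1-1/\chi)$-mixing matrix. Products of $\lceil\chi\ln(8\sqrt{\kappa/\theta})\rceil$ such matrices can serve as $W$, and the count holds with $\sqrt\chi$ replaced by $\chi$. For $\theta=\kappa=\bar m/\underline m$, this is the order obtained in \cite{KG}.

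We next show that the rate cannot be improved. Call an algorithm \emph{linear-span} if every agent starts from $0$ and forms new vectors only by combining linearly the vectors it holds or receives, and by applying $g^i$, $\nabla(f^i)^*$, $H^i$ or $(H^i)^{-1}$ to them. Any number of these operations and of messages is allowed in a round. Algorithm \eqref{eq:alg} with $\bm p_0=\bm y_0=0$ belongs to this class. The proof uses the split chain quadratic of \cite{AS,SB}. The idea of gaining a logarithm by placing it on two small, distant sets comes from \cite{KK,YK}.

\begin{thm}[Optimality of the rate]\label{thm:lower}
Let $\chi\ge64$ and $\kappa\ge\theta\ge2$, and let $R\ge0$ be an integer. There are a weighted graph with $\lambda_N/\lambda_2\le\chi$, a dimension $d$, and quadratic costs satisfying Assumption~\ref{as} with $x^\star\neq0$, for which the following holds. After $R$ rounds of any linear-span algorithm, every vector $x$ held by an agent satisfies
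\[
|x-x^\star|^2\ge\exp\Big(-14-\frac{288\,R}{\sqrt{\chi\theta}\,\ln(e\kappa/\theta)}\Big)|x^\star|^2 .
\]
\end{thm}

\begin{proof}
\emph{The graph.} Put $s=\lfloor\sqrt\chi/8\rfloor$, $t=\lfloor\ln(e\kappa/\theta)\rfloor$, $n=s(t+1)$ and $\sigma=s/(s+1)$. Take layers $j=-n,\dots,n$, where layer $j$ has $N_j=(s+1)^n\sigma^{|j|}$ nodes. Join each node of layer $j$ to each node of layer $j+1$ by an edge of weight $1/\max\{N_j,N_{j+1}\}$. All weighted degrees lie in $[1,2]$, so $\lambda_N\le4$.

A vector that is supported on one layer and sums to zero is an eigenvector of $L$, with eigenvalue at least $1$. The orthogonal complement of these vectors consists of the vectors $z$ that take a single value $z_j$ on each layer. For them,
\[
z^\top Lz=\sum_{j=1}^nN_j\big((z_j-z_{j-1})^2+(z_{-j}-z_{1-j})^2\big).
\]
For $j\ge1$, we have $\sqrt{N_j}\,|z_j-z_0|\le\sum_{l=1}^j\sigma^{(j-l)/2}\sqrt{N_l}\,|z_l-z_{l-1}|$, and similarly for $-j$. Young's convolution inequality gives
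\[
\sum\nolimits_jN_j(z_j-z_0)^2\le(1-\sqrt\sigma)^{-2}z^\top Lz\le4(s+1)^2z^\top Lz .
\]
If $z$ has zero mean, the left side is at least $|z|^2$. Hence $\lambda_N/\lambda_2\le16(s+1)^2\le\chi$.

Let $S$ consist of the layers $j>st$, and $T$ of the layers $j<-st$. The distance between them exceeds $2st$. Because $1/e\le\sigma^s\le1/2$, each contains a fraction
\[
\alpha\ge\frac{\sigma^{st}\,s(1-\sigma^s)}{2s+1}\ge\frac{e^{-t}}6
\]
of the nodes.

\emph{The costs.} Let $k=1+\lfloor R/(2st)\rfloor$, $d=2k$ and $c=\theta/72$. Let $\zeta\in(0,1)$ solve $\zeta=c(1-\zeta)^2$. With subscripts now denoting coordinates and with $x_0=1$, put $h_j=(x_{j+1}-x_j)^2$ for $0\le j<d$, and $h_d=(1-\zeta)x_d^2$. Every agent receives the cost $\frac12|x|^2$. Agents in $S$ add $\frac c{2\alpha}\sum_{j\text{ even}}h_j$, and agents in $T$ add $\frac c{2\alpha}\sum_{j\text{ odd}}h_j$. Then
\[
I\preceq H^i\preceq(1+2c/\alpha)I\preceq(1+e\kappa/6)I\preceq\kappa I,\qquad \A\preceq(1+4c)I\preceq\theta I\preceq\theta\M^{-1}.
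\]
So Assumption~\ref{as} holds. Setting the gradient of $f/N=\frac12|x|^2+\frac c2\sum_jh_j$ to zero gives $x^\star_j=\zeta^j$.

\emph{The count.} The local Hessians are block diagonal, and only $h_0$ has a linear term. For $j\ge1$, coordinate $j+1$ can therefore first become nonzero only at an agent that owns $h_j$ and holds a vector whose coordinate $j$ is nonzero. Ownership alternates between $S$ and $T$, so each new coordinate after the first takes more than $2st$ rounds. After $R$ rounds, all vectors are supported on the first $k$ coordinates. Hence
\[
|x-x^\star|^2\ge\sum\nolimits_{j=k+1}^{2k}\zeta^{2j}\ge\tfrac12\zeta^{2k}|x^\star|^2 .
\]
The claim follows from $\ln(1/\zeta)\le\zeta^{-1/2}-\zeta^{1/2}=c^{-1/2}\le9/\sqrt\theta$ and $2st\ge\frac1{16}\sqrt\chi\ln(e\kappa/\theta)$.
\end{proof}

The tuning in Theorem~\ref{thm:main} uses the numbers $\theta,\kappa,\lambda_2,\lambda_N$, whereas the flow of \cite{MK} uses none. On a fixed graph, we can dispense with them too. Let $d_{\mathcal G}$ be the diameter. The agents build a breadth-first tree rooted at agent $1$ in $O(d_{\mathcal G})$ rounds. They can then apply $W=J$ in at most $2d_{\mathcal G}$ rounds. They average their initial points once and proceed in \emph{stages}.

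A stage starts from a pair $(\bm p_0,\bm y_0)$ with $\Pi\bm p_0=0$ and $J\bm y_0=0$. For $\tau=\frac18,\frac1{16},\dots$ in turn, it runs $K=4/\tau$ iterations of \eqref{eq:alg} from this pair. It stops at the first run with $\Gamma_K\le\Gamma_0/2$ and passes $(\bm p_K,\bm y_K)$ to the next stage. Here $\bar{\bm x}_k=\bm p_k$ and $\bar{\bm y}_k=\bm y_k$, so the test requires only a sum of local scalars.

\begin{thm}[Tuning-free convergence without bounded Hessians]\label{thm:free}
Let each $f^i$ be twice continuously differentiable and $m$-strongly convex, and let $\theta^\star$ be the largest eigenvalue of $\M(\bm x^\star)\A(\bm x^\star)$. Every stage terminates. After $j$ stages, the common estimate $x$ has $f(x)-f(x^\star)$ at most $2^{-j}$ times the initial gap. Moreover, for an absolute constant $C$:
\begin{enumerate}
\item[(i)] under Assumption~\ref{as}, every stage takes at most $Cd_{\mathcal G}\sqrt\theta$ rounds;
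\item[(ii)] without that assumption, the lengths of the stages are still bounded;
\item[(iii)] in either case, all but finitely many stages take at most $Cd_{\mathcal G}\sqrt{\theta^\star}$ rounds.
\end{enumerate}
\end{thm}

\begin{proof}
(i) We have $\rho=0$ and $V_k=\Gamma_k$. By \eqref{eq:rate}, a run with $\tau\le1/(8\sqrt\theta)$ gives $\Gamma_K\le12e^{-4}\Gamma_0\le\Gamma_0/2$. Summing the geometric series of run lengths shows that the stage has at most $128\sqrt\theta$ iterations.

For the other parts, let $B_R$ be the open ball of radius $R$ about $x^\star$. Call functions $\tilde f^i\in C^2(\R^d)$ \emph{$R$-surrogates} if they equal $f^i$ on $B_R$ and their Hessians are bounded and at least $\frac m2I$. Surrogates satisfy Assumption~\ref{as} with some $\tilde\theta$, and their sum is minimized at $x^\star$. We claim that, if such surrogates exist, a stage with $\Gamma_0\le mR^2/500$ has at most $128\sqrt{\tilde\theta}$ iterations.

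By \eqref{eq:gap}, the blocks of $\bm p_0$ and $\bm u^\circ$ lie in $B_R$. The surrogates therefore have the same initial gap. Run \eqref{eq:alg} on the surrogates with $\tau\le1/(8\sqrt{\tilde\theta})$. For $k\ge1$, \eqref{eq:gap} and \eqref{eq:rate} give
\[
\tfrac m4\big(|\bm p_k-\bm x^\star|^2+|\bm u_k-\bm x^\star|^2\big)\le12\,\Gamma_0 .
\]
So all $\bm p_k$ and $\bm u_k$ are within $0.31R$ of $\bm x^\star$, and by \eqref{eq:a1} all $\bm x_k$ are within $0.93R$. This run is thus also the run on the original costs, with the same gaps. It passes the test, which proves the claim.

(ii) Since the gap never increases between stages, it suffices to construct surrogates for every $R$. Translate so that $x^\star=0$. Let $\phi$ be smooth, equal to $1$ on $B_{R+1}$ and to $0$ outside $B_{R+2}$. Let $\psi(x)=\omega(|x|)$, where $\omega(0)=\omega'(0)=0$ and $\omega''(r)=\min\{1,\max\{0,r-R\}\}$. Then $\psi$ vanishes on $B_R$ and $0\preceq\nabla^2\psi\preceq I$. Also, $\nabla^2\psi$ is uniformly positive definite for $R+1\le|x|\le R+2$. For a large constant $c$, the functions
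\[
\tilde f^i=\tfrac m2|x|^2+\phi\cdot\big(f^i-\tfrac m2|x|^2\big)+c\,\psi
\]
are therefore $R$-surrogates.

(iii) Let $Q^i$ be the second-order Taylor polynomial of $f^i$ at $x^\star=0$. Let $\phi$ now be smooth, equal to $1$ on $B_1$ and to $0$ outside $B_2$. Put $\tilde f^i=Q^i+\phi(x/R)(f^i-Q^i)$. On $B_{2R}$, the function $f^i-Q^i$, its gradient and its Hessian are $o(R^2)$, $o(R)$ and $o(1)$ as $R\to0$. Hence $\nabla^2\tilde f^i\to H^i(x^\star)$ uniformly on $\R^d$. For small $R$, these are $R$-surrogates with $\tilde\theta=2\theta^\star$. After finitely many stages the gap is below $mR^2/500$, and the claim applies.
\end{proof}

\section{Example}\label{sec:ex}

We give an analytic example in which no change of coordinates makes the three earlier bounds match Theorem~\ref{thm:main}. Let $n\ge2$ be a power of two. Let $\mathsf e_1,\dots,\mathsf e_n$ be the standard basis of $\R^n$, and let $\mathsf h_1,\dots,\mathsf h_n$ be the orthonormal Hadamard basis, so that $(\mathsf e_k^\top\mathsf h_l)^2=1/n$. Let $\mathcal S$ consist of the matrices
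\[
I+t\,\mathsf e_k\mathsf e_k^\top\quad\big(-\tfrac12\le t\le n-1\big),\qquad I+t\,\mathsf h_k\mathsf h_k^\top\quad\big(\tfrac1n-1\le t\le1\big).
\]
Every $S'\in\mathcal S$ has $S'^{-1}\preceq nI$ and $\mathsf e_k^\top S'^{-1}\mathsf e_k\le2$ for all $k$. Every $S\in\mathcal S$ is bounded above by $2I$ or by some $I+n\,\mathsf e_k\mathsf e_k^\top$. Hence $S\preceq3nS'$ for all $S,S'\in\mathcal S$.

For each of the $2n$ basis vectors $v$, choose a smooth periodic function $\omega_v$ whose second derivative has exactly the corresponding range of $t$. This is possible because $0$ is interior to that range. Choose also smooth cutoffs $0\le\phi_v\le1$ with disjoint compact supports, each equal to $1$ on some ball. Put
\[
\varphi(x)=\tfrac12|x|^2+\eta^2\sum\nolimits_v\phi_v(x)\,\omega_v(v^\top x/\eta).
\]
Its Hessian stays within $O(\eta)$ of $\mathcal S$. For small $\eta$, any two of its Hessians thus satisfy $H\preceq4nH'$, and the Hessian attains all the matrices $I+(n-1)\mathsf e_k\mathsf e_k^\top$ and $I-(1-\frac1n)\mathsf h_k\mathsf h_k^\top$.

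Take $N=n^4$ agents and the variable $(x,z)\in\R^n\times\R^N$. Up to arbitrary linear terms, let
\[
f^i(x,z)=\varphi(x)+\tfrac12|z|^2+\tfrac N2z_i^2 .
\]
On the $z$-block, $\A=2I$ and $\M\preceq I$. Assumption~\ref{as} therefore holds with $P=I/(2n)$, $\kappa=4n^5$ and $\theta=4n$. Theorem~\ref{thm:main} gives $O(\sqrt{\chi n}\,\ln n\,\ln(1/\varepsilon))$ rounds.

Now take any metric $Q\succ0$, and suppose that $\mu Q\preceq\frac1N\nabla^2f\preceq\mu'Q$ everywhere. Let $Q_x$ be the $x$-block of $Q$. Testing with the vectors $\mathsf e_k$ gives $\mu'\operatorname{tr}Q_x\ge n^2$, and testing with the $\mathsf h_k$ gives $\mu\operatorname{tr}Q_x\le1$. So the global condition number in this metric is at least $n^2$, and so is the local one.

For the similarity constant, let $v$ be the unit vector along $z_1$. Then $(H^1-\frac1N\nabla^2f)v=(N-1)v$, while $v^\top Qv\le2/\mu$ and $v^\top Q^{-1}v\ge\mu/2$. The mean-square constant $\delta$ of \cite{TJ}, which is at most the constant of \cite{TS}, satisfies
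\[
\delta^2\,v^\top Qv\ge\frac{(N-1)^2}N\,v^\top Q^{-1}v,\qquad\text{so}\qquad\frac\delta\mu\ge\frac{N-1}{2\sqrt N}\ge\frac{n^2}4 .
\]
In every coordinate system, each of the three earlier bounds is thus of order at least $n\sqrt\chi\ln(1/\varepsilon)$. Ours is smaller by a factor of order $\sqrt n/\ln n$. This is a comparison of guarantees, not of observed running times.

\section{Conclusion}

Adding inertia to HISO yields a discrete-time algorithm with vector messages whose global rate is set by the ratio of the arithmetic to the harmonic mean of the Hessians. This provides the discrete-time guarantee left open in \cite{MK}, with a rate that is optimal among linear-span algorithms in $\chi$, $\theta$ and $\kappa$. Our bounds count communication and assume exact local solves. The analysis of inexact solves, and a tuning-free version for time-varying graphs, remain open.

\begin{thebibliography}{99}\small
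\bibitem{VZ} D. Varagnolo, F. Zanella, A. Cenedese, G. Pillonetto, and L. Schenato, ``Newton-Raphson consensus for distributed convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{MK} H. Moradian and S. S. Kia, ``A distributed continuous-time modified Newton-Raphson algorithm,'' arXiv:2105.09443, 2021.
\bibitem{LT} J. Lu and C. Y. Tang, ``Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{ZW} S. Zhou, Y. Wei, J. Cao, and Y. Liu, ``Multi/single-stage structured zero-gradient-sum approach for prescribed-time optimization,'' arXiv:2310.18915, 2023.
\bibitem{GIANT} S. Wang, F. Roosta, P. Xu, and M. W. Mahoney, ``GIANT: Globally improved approximate Newton method for distributed optimization,'' \emph{NeurIPS}, 2018.
\bibitem{NG} A. Maritan, G. Sharma, L. Schenato, and S. Dey, ``Network-GIANT: Fully distributed Newton-type optimization via harmonic Hessian consensus,'' arXiv:2305.07898, 2023.
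\bibitem{DSD1} S. Das, L. Schenato, and S. Dey, ``HBNET-GIANT: A communication-efficient accelerated Newton-type fully distributed optimization algorithm,'' arXiv:2511.13584, 2025.
\bibitem{DSD2} S. Das, L. Schenato, and S. Dey, ``On convergence analysis of Network-GIANT: An approximate Hessian-based fully distributed optimization algorithm,'' arXiv:2602.14830, 2026.
\bibitem{SB} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' \emph{ICML}, 2017.
\bibitem{KSR} D. Kovalev, A. Salim, and P. Richt\'arik, ``Optimal and practical algorithms for smooth and strongly convex decentralized optimization,'' \emph{NeurIPS}, 2020.
\bibitem{YL} H. Ye, L. Luo, Z. Zhou, and T. Zhang, ``Multi-consensus decentralized accelerated gradient descent,'' arXiv:2005.00797, 2020.
\bibitem{TS} Y. Tian, G. Scutari, T. Cao, and A. Gasnikov, ``Acceleration in distributed optimization under similarity,'' \emph{AISTATS}, 2022.
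\bibitem{TJ} Y. Takezawa, X. Jiang, A. Rodomanov, and S. U. Stich, ``Exploiting similarity for computation and communication-efficient decentralized optimization,'' \emph{ICML}, 2025.
\bibitem{DANE} O. Shamir, N. Srebro, and T. Zhang, ``Communication-efficient distributed optimization using an approximate Newton-type method,'' \emph{ICML}, 2014.
\bibitem{DiSCO} Y. Zhang and L. Xiao, ``DiSCO: Distributed optimization for self-concordant empirical loss,'' \emph{ICML}, 2015.
\bibitem{SPAG} H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massouli\'e, ``Statistically preconditioned accelerated gradient method for distributed optimization,'' \emph{ICML}, 2020.
\bibitem{Ma} J. Mandel, ``Balancing domain decomposition,'' \emph{Commun. Numer. Methods Eng.}, vol. 9, 1993.
\bibitem{OM} B. O'Donoghue and C. J. Maddison, ``Hamiltonian descent for composite objectives,'' \emph{NeurIPS}, 2019.
\bibitem{LZ} G. Lan and Y. Zhou, ``An optimal randomized incremental gradient method,'' \emph{Math. Program.}, vol. 171, 2018.
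\bibitem{BL} M. X. Burns and J. Liang, ``Accuracy certificates for convex optimization at accelerated rates via primal-dual averaging,'' arXiv:2604.18321, 2026.
\bibitem{ZM} M. Zhu and S. Mart\'inez, ``Discrete-time dynamic average consensus,'' \emph{Automatica}, vol. 46, 2010.
\bibitem{KG} D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richt\'arik, ``Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks,'' \emph{NeurIPS}, 2021.
\bibitem{AS} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' \emph{NeurIPS}, 2015.
\bibitem{KK} D. A. Kovalev, A. B. Kupavskii, A. V. Rogozin, and D. V. Yarmoshik, ``On the complexity of decentralized optimization via global function parameters,'' \emph{Uspekhi Mat. Nauk}, vol. 81, no. 3, pp. 163--164, 2026.
\bibitem{YK} D. Yarmoshik and M. Klimenko, ``A communication complexity lower bound for nonuniformly convex consensus optimization,'' arXiv:2606.12675, 2026.
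\end{thebibliography}

\end{document}
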